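# A short proof of the adaptive lower bound for incoherent quantum process tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum process tomography asks for a classical description of a channel that is available only through queries. Bravo-Prieto, Gong and Mele showed that a learner without quantum memory needs $\Omega(d_{\rm in}^3d_{\rm out}^3/\varepsilon^2)$ queries to reach diamond-norm error $\varepsilon$, even with adaptivity and fresh ancillas. We give a short, self-contained proof of their theorem. We hide a Haar-random unitary in one block of the Choi operator, and bound its correlation with the learner's output by one integration by parts on the unitary group. The argument needs no random-matrix tail bound, no volume or packing estimate, and no entropy inequality. It covers the full model of the original theorem, holds in all dimensions with $d_{\rm out}\ge2$, and gives explicit constants.

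## I. Introduction

In quantum process tomography, a learner queries an unknown channel with input dimension $d_{\rm in}$ and output dimension $d_{\rm out}$, and must describe it to within error $\varepsilon$ in diamond norm. The cost is the number of queries. Throughout, $D:=d_{\rm in}d_{\rm out}$.

This cost depends on whether the learner has quantum memory. Coherent protocols, which keep quantum systems between queries, have query complexity $\Theta(D^2/\varepsilon^2)$ [2, 3]. Incoherent protocols measure after every query. In the non-adaptive case their complexity was determined to be $D^3/\varepsilon^2$, up to logarithmic factors, in Refs. [4, 5]. Bravo-Prieto, Gong and Mele [1] removed the logarithm from the upper bound. Their main theorem is that $\Omega(D^3/\varepsilon^2)$ queries remain necessary for adaptive incoherent protocols. It extends the state-tomography bound of Chen, Huang, Li, Liu and Sellke [6].

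Several routes to adaptive lower bounds of this kind are now known. References [1, 6] prove posterior anti-concentration for a truncated Gaussian prior, using an operator-norm tail bound, a likelihood tilt estimate and volume estimates for matrix balls. Chen and Oufkir [7] obtain the channel bound for every Kraus rank. They pass from Fisher information to mutual information through a log-Sobolev inequality for a conditioned Gaussian prior, and conclude with a small-ball argument and Fano's inequality.

For states, Acharya, Dharmavarapu, Liu and Yu [8] combine Assouad's method with operator-norm concentration for random sign perturbations and a mutual-information bound. Keskin, Luo, Majid and Radzihovsky [9] and Nayak and Zhou [10] use Fisher information, and also treat joint measurements on several copies. The proof in Ref. [10] applies the van Trees inequality. For this it builds a smoothly truncated Gaussian prior, bounds the Fisher information of that prior, and amplifies the success probability of the learner.

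Much of the work in these arguments concerns the prior. A matrix with independent random coordinates must be restricted so that it defines a valid state or channel, and must then be shown to remain hard to estimate in trace norm. In this work we avoid both steps by using a Haar-random $r\times r$ unitary $U$, with $r=\Theta(D)$. Every unitary has operator norm $1$ and trace norm $r$, so nothing has to be truncated. The unitary group also has no boundary, so we can integrate by parts without a cutoff.

The proof compares two estimates of one number. We place $\sigma U$, with $\sigma=\Theta(\varepsilon)$, in an off-diagonal block of the Choi operator, and turn the learner's output into a contraction $W$. Accurate tomography forces $\mathbb E\operatorname{Re}\operatorname{Tr}(W^\dagger U)\ge r/6$. Integration by parts shows that after $T$ queries the same expectation is at most $2\sigma\sqrt{T/r}$. Hence $T=\Omega(r^3/\varepsilon^2)$.

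The individual ingredients have precedents. The off-diagonal channel family is that of Ref. [1]. Haar-random perturbations underlie the packing arguments of Refs. [5, 11, 12], and Ref. [7] notes that a log-Sobolev inequality for Haar measure could be used in part of its parameter range. Duality between the trace and operator norms is used for a similar purpose in Ref. [8].

Our Lemma 3 is a Fisher-information bound of Gill–Massar type [13], summed along an adaptive transcript as in Refs. [7, 9, 10, 14]. Integration by parts against a prior is the mechanism of the van Trees inequality [15], which was extended to manifolds by Jupp [16] and to Haar priors in equivariant models by Wahl [17]. Our contribution is the observation that, for a unitary block and a linear figure of merit, this one step replaces the geometric and entropic parts of the earlier proofs.

## II. Preliminaries

The unknown channel maps $\mathcal L(A)$ to $\mathcal L(B)$, with $A\simeq\mathbb C^{d_{\rm in}}$ and $B\simeq\mathbb C^{d_{\rm out}}$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. A *contraction* is a matrix of operator norm at most $1$.

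### A. Choi convention

Let $|\Omega\rangle=d_{\rm in}^{-1/2}\sum_i|i\rangle|i\rangle$. The normalized Choi operator of a linear map $\Phi$ is $J_\Phi:=(\mathrm{id}\otimes\Phi)(|\Omega\rangle\langle\Omega|)$. The correspondence $\Phi\mapsto J_\Phi$ is a linear bijection onto $\mathcal L(A\otimes B)$. The map $\Phi$ is a channel exactly when $J_\Phi\ge0$ and $\operatorname{Tr}_BJ_\Phi=I_A/d_{\rm in}$ [18]. Since $|\Omega\rangle$ is an admissible input in the definition of the diamond norm, all linear maps $\Phi,\Psi$ satisfy

$$
\|J_\Psi-J_\Phi\|_1\le\|\Psi-\Phi\|_\diamond. \tag{1}
$$

### B. Adaptive incoherent protocols

We use the model of Ref. [1]. The protocol first draws a random seed $Y_0$, whose law does not depend on $\Phi$. In round $t=1,\dots,T$ it knows the history $h=(y_0,\dots,y_{t-1})$. It selects an ancilla $R_h$, a state $\rho_h$ on $R_h\otimes A$ and a POVM $\{M_{h,y}\}_y$ on $R_h\otimes B$. It then observes $Y_t=y$ with probability

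$$
p_\Phi(y\mid h)=\operatorname{Tr}\big[M_{h,y}\,(\mathrm{id}\otimes\Phi)(\rho_h)\big]. \tag{2}
$$

No quantum system survives the round. The output $\widehat\Phi$ is a linear map, not necessarily a channel, that depends measurably on the transcript $Z=(Y_0,\dots,Y_T)$.

We write the formulas for countable outcome sets. Appendix E supplies the one additional step needed for standard Borel outcome spaces.

### C. Matrix notation

We regard $\mathbb C^{r\times r}$ as a real Euclidean space with inner product $\langle W,X\rangle:=\operatorname{Re}\operatorname{Tr}(W^\dagger X)$. Its norm is $\|\cdot\|_2$, and $\nabla$ denotes the corresponding gradient. We use the standard facts

$$
\|X\|_1=\max_{\|W\|_\infty\le1}\langle W,X\rangle,\qquad \|X\|_2\le\|X\|_1,\qquad \|X\|_2\le\sqrt r\,\|X\|_\infty. \tag{3}
$$

The maximum is attained at the polar factor $W=\lim_{n\to\infty}X(X^\dagger X+I/n)^{-1/2}$, which is a Borel function of $X$. Integrals $\int\cdot\,dU$ are taken against the Haar probability measure on $\mathrm U(r)$.

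## III. Main result

**Theorem 1 (Adaptive incoherent lower bound).** *Let $d_{\rm in}\ge1$, $d_{\rm out}\ge2$ and $0<\varepsilon\le1/48$. Consider an adaptive incoherent protocol with $T$ queries, arbitrary fresh ancillas and standard Borel outcome spaces. If its linear-map-valued output satisfies*

$$
\mathbb P_\Phi\big[\|\widehat\Phi-\Phi\|_\diamond\le\varepsilon\big]\ge\frac23
$$

*for every channel $\Phi:\mathcal L(A)\to\mathcal L(B)$, then*

$$
T\ge c\,\frac{d_{\rm in}^3d_{\rm out}^3}{\varepsilon^2},\qquad c:=\frac1{27\cdot288^2}.
$$

This is Theorem 1 of Ref. [1], with explicit constants and without the assumption that $D$ is large. The case $d_{\rm in}=1$ is the lower bound for adaptive single-copy state tomography [6]. The rate is optimal by the non-adaptive upper bound in Theorem 2 of Ref. [1], which we neither use nor reprove.

## IV. Lower bound

We state four lemmas and then deduce the theorem. The first defines the hard channels, the next two describe the likelihood of a transcript, and the last is the integration by parts. Each is proved in a few lines in Appendices A–D.

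### A. Construction of the hard channel family

Choose orthogonal subspaces $B_0,B_1\subseteq B$, each of dimension $\lfloor d_{\rm out}/2\rfloor$, and set

$$
r:=d_{\rm in}\lfloor d_{\rm out}/2\rfloor\ge D/3.
$$

Let $V_0,V_1:\mathbb C^r\to A\otimes B$ be isometries with ranges $A\otimes B_0$ and $A\otimes B_1$. Following Ref. [1], for $X\in\mathbb C^{r\times r}$ let $\Phi_X$ be the linear map with Choi operator

$$
J_X:=\frac1D\big(I_{AB}+V_0XV_1^\dagger+V_1X^\dagger V_0^\dagger\big). \tag{4}
$$

**Lemma 1 (Hard family).** *If $X$ is a contraction, then $\Phi_X$ is a channel, and every linear map $\Psi$ satisfies*

$$
\big\|D\,V_0^\dagger J_\Psi V_1-X\big\|_1\le D\,\|\Psi-\Phi_X\|_\diamond.
$$

The proof is in Appendix A. The inequality turns an estimate of the channel into an estimate of $X$.

From now on we fix a protocol. When the channel is $\Phi_X$, we write $p_X(y\mid h)$ for the outcome probabilities, $P_X$ for the law of $Z$, and $\mathbb E_X$ for expectation under $P_X$. The value $X=0$ gives the completely depolarizing channel.

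### B. Single-round likelihoods

An outcome probability is affine in $X$ and nonnegative on all contractions. This alone limits how strongly it can depend on $X$.

**Lemma 2 (Single-round likelihood).** *For every history $h$ there are matrices $G_{h,y}\in\mathbb C^{r\times r}$ such that, for all contractions $X$,*

$$
p_X(y\mid h)=p_0(y\mid h)\big(1+\langle G_{h,y},X\rangle\big).
$$

*They satisfy $\|G_{h,y}\|_1\le1$ and $\sum_yp_0(y\mid h)\,G_{h,y}=0$.*

The proof is in Appendix B. For a transcript $z$, abbreviate $G_t:=G_{(y_0,\dots,y_{t-1}),\,y_t}$. Multiplying over the rounds shows that $P_X$ has density

$$
L_z(X):=\prod_{t=1}^T\big(1+\langle G_t,X\rangle\big) \tag{5}
$$

with respect to $P_0$. For fixed $z$, this is a real polynomial on $\mathbb C^{r\times r}$.

### C. The score of an adaptive transcript

If $\|X\|_\infty\le1/2$, every factor in Eq. (5) is at least $1/2$. The product rule then gives

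$$
\nabla L_z(X)=L_z(X)\,S_z(X),\qquad S_z(X):=\sum_{t=1}^T\frac{G_t}{1+\langle G_t,X\rangle}. \tag{6}
$$

The matrix $S_z(X)$ is the score of the transcript.

**Lemma 3 (Score bound).** *If $\|X\|_\infty\le1/2$, then $\mathbb E_X\|S_Z(X)\|_2^2\le4T$.*

The summands in Eq. (6) are bounded martingale differences, however the experiments are chosen. This is why adaptivity does not help. The computation is in Appendix C.

### D. Integration by parts on the unitary group

The last lemma says that a function with a small gradient has little correlation with any linear function of a Haar-random unitary.

**Lemma 4 (Haar integration by parts).** *For every smooth $f:\mathbb C^{r\times r}\to\mathbb R$ and every contraction $W$,*

$$
\int\langle W,U\rangle\,f(U)\,dU\le\frac1{\sqrt r}\int\|\nabla f(U)\|_2\,dU.
$$

The proof, in Appendix D, uses only the invariance of Haar measure and the Cauchy–Schwarz inequality.

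### E. Proof of the main theorem

*Proof of Theorem 1.* Set $\sigma:=24\varepsilon\le1/2$. Draw a Haar-random $U\in\mathrm U(r)$ and run the protocol on $\Phi_{\sigma U}$. Let $\mathbb E$ denote expectation over both $U$ and $Z$. By Eq. (5) and Fubini's theorem, every bounded measurable $g$ satisfies

$$
\mathbb E\,g(U,Z)=\mathbb E_0\int g(U,Z)\,L_Z(\sigma U)\,dU. \tag{7}
$$

Define $\widehat U:=(D/\sigma)\,V_0^\dagger J_{\widehat\Phi}V_1$, and let $W=W(Z)$ be its polar factor. Thus $W$ is a contraction and $\langle W,\widehat U\rangle=\|\widehat U\|_1$.

*Accuracy forces a large correlation.* When the protocol succeeds, Lemma 1 gives $\|\widehat U-U\|_1\le D\varepsilon/\sigma\le r/8$. Since $\|U\|_1=r$, Eq. (3) and the triangle inequality give

$$
\langle W,U\rangle\ \ge\ \|\widehat U\|_1-\|\widehat U-U\|_1\ \ge\ r-2\|\widehat U-U\|_1\ \ge\ \frac{3r}4. \tag{8}
$$

When it fails, we still have $\langle W,U\rangle\ge-\|U\|_1=-r$. Therefore

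$$
\mathbb E\langle W,U\rangle\ge\frac23\cdot\frac{3r}4-\frac r3=\frac r6. \tag{9}
$$

*Few queries force a small correlation.* For each transcript $z$, apply Lemma 4 to the contraction $W(z)$ and the polynomial $f(X)=L_z(\sigma X)$. By Eq. (6), its gradient at a unitary $U$ is $\sigma L_z(\sigma U)S_z(\sigma U)$. Average over $z\sim P_0$ and use Eq. (7) on both sides. This gives

$$
\mathbb E\langle W,U\rangle\le\frac\sigma{\sqrt r}\,\mathbb E\|S_Z(\sigma U)\|_2\le2\sigma\sqrt{\frac Tr}. \tag{10}
$$

The second inequality follows from Cauchy–Schwarz and Lemma 3, applied conditionally on $U$.

Comparing Eqs. (9) and (10), and using $r\ge D/3$, we obtain

$$
T\ge\frac{r^3}{(12\sigma)^2}=\frac{r^3}{288^2\,\varepsilon^2}\ge\frac{D^3}{27\cdot288^2\,\varepsilon^2}.\qquad\blacksquare
$$

## V. Discussion

The absence of quantum memory enters the proof only through Lemma 2: given the classical history, the next outcome probability is affine in the channel. With quantum memory, the stored state depends on the channel as well, and the factorization in Eq. (5) is lost.

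The success probability $2/3$ is not essential. Suppose the protocol succeeds with probability $p$ on average over $U$, and put $m:=(\mathbb E\langle W,U\rangle^2)^{1/2}$. Equation (8) gives $m\ge\frac34r\sqrt p$. Repeating the derivation of Eq. (10) with $f(X)=\langle W,X\rangle L_z(\sigma X)$ gives

$$
m^2\le\frac1{\sqrt r}\,\mathbb E\big\|W+\sigma\langle W,U\rangle S_Z(\sigma U)\big\|_2\le1+2\sigma m\sqrt{T/r}.
$$

Hence $m\le1+2\sigma\sqrt{T/r}$, and so $\sqrt p\le4/D+64\,\varepsilon\sqrt{T/r^3}$. It follows that $T=\Omega(pD^3/\varepsilon^2)$ whenever $p\ge64/D^2$.

The longer arguments also yield results beyond Theorem 1, which we have not recovered. The proof in Ref. [1] shows that the success probability below the threshold is exponentially small in $D$. Reference [7] treats bounded Kraus rank, and Refs. [9, 10] treat joint measurements on several copies of a state. It would be interesting to know whether invariant priors shorten those proofs too.

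## References

[1] C. Bravo-Prieto, W. Gong and A. A. Mele, *Quantum memory advantage for quantum process tomography*, arXiv:2607.13476 (2026).

[2] A. A. Mele and L. Bittel, *Optimal learning of quantum channels in diamond distance*, arXiv preprint (2025).

[3] K. Chen, F. Girardi, A. Oufkir, N. Yu and Z. Zhang, *Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition*, arXiv:2604.17369 (2026).

[4] T. Surawy-Stepney, J. Kahn, R. Kueng and M. Guţă, *Projected least-squares quantum process tomography*, Quantum **6**, 844 (2022).

[5] A. Oufkir, *Sample-optimal quantum process tomography with non-adaptive incoherent measurements*, Proc. IEEE ISIT (2023).

[6] S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, *When does adaptivity help for quantum state learning?*, Proc. IEEE FOCS (2023), arXiv:2206.05265.

[7] K. Chen and A. Oufkir, *Near-optimal incoherent tomography of low-rank quantum channels*, arXiv:2609.23752 (2026).

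[8] J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, *Pauli measurements are not optimal for single-copy tomography*, arXiv:2502.18170 (2025).

[9] U. Keskin, J. Luo, M. Majid and M. Radzihovsky, *Tight lower bounds for state tomography with limited entanglement*, arXiv:2609.05718 (2026).

[10] A. Nayak and X. Zhou, *Optimal low-rank quantum state tomography with bounded-sample joint measurements*, arXiv:2609.10514 (2026).

[11] J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, *Sample-optimal tomography of quantum states*, Proc. ACM STOC (2016), arXiv:1508.01797.

[12] A. Lowe and A. Nayak, *Lower bounds for learning quantum states with single-copy measurements*, arXiv:2207.14438 (2022).

[13] R. D. Gill and S. Massar, *State estimation for large ensembles*, Phys. Rev. A **61**, 042312 (2000).

[14] L. P. Barnes, Y. Han and A. Özgür, *Lower bounds for learning distributions under communication constraints via Fisher information*, J. Mach. Learn. Res. **21** (2020).

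[15] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli **1**, 59 (1995).

[16] P. E. Jupp, *A van Trees inequality for estimators on manifolds*, J. Multivariate Anal. **101**, 1814 (2010).

[17] M. Wahl, *Lower bounds for invariant statistical models with applications to principal component analysis*, arXiv:2005.06869 (2020); *Van Trees inequality, group equivariance, and estimation of principal subspaces*, arXiv:2107.08723 (2021).

[18] J. Watrous, *The Theory of Quantum Information* (Cambridge University Press, 2018).

[19] D. Williams, *Probability with Martingales* (Cambridge University Press, 1991).

## Appendix A: Algebra of the hard channel family

*Proof of Lemma 1.* Take $v\in A\otimes B$ and put $a=V_0^\dagger v$ and $b=V_1^\dagger v$. The isometries have orthogonal ranges, so $\|a\|^2+\|b\|^2\le\|v\|^2$. Hence

$$
D\,v^\dagger J_Xv=\|v\|^2+2\operatorname{Re}(a^\dagger Xb)\ge\|v\|^2-2\|a\|\|b\|\ge0.
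$$

The operator $V_0XV_1^\dagger$ is a sum of terms $K\otimes|b_0\rangle\langle b_1|$ with $b_0\in B_0$ and $b_1\in B_1$. Each has zero partial trace over $B$, as does its adjoint. Thus $\operatorname{Tr}_BJ_X=I_A/d_{\rm in}$, and $\Phi_X$ is a channel.

Finally, $D\,V_0^\dagger J_XV_1=X$ by Eq. (4), so

$$
D\,V_0^\dagger J_\Psi V_1-X=D\,V_0^\dagger(J_\Psi-J_X)V_1.
$$

Multiplying by contractions does not increase the trace norm, and Eq. (1) completes the proof. ∎

## Appendix B: Proof of the single-round likelihood formula

*Proof of Lemma 2.* Fix $h$. By Eqs. (2) and (4), the outcome probability is a real affine function of $X$. We may therefore write

$$
p_X(y\mid h)=p_0(y\mid h)+\langle N_y,X\rangle
$$

for some matrix $N_y$. By Lemma 1 this is nonnegative for every contraction $X$. Minimizing over contractions with Eq. (3) gives $\|N_y\|_1\le p_0(y\mid h)$.

In particular, $\sum_yN_y$ converges absolutely. It equals $0$ because the probabilities sum to $1$ for every contraction $X$. Set $G_{h,y}:=N_y/p_0(y\mid h)$ when $p_0(y\mid h)>0$. Otherwise $N_y=0$, and we set $G_{h,y}:=0$. ∎

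## Appendix C: Proof of the score bound

*Proof of Lemma 3.* Let $\xi_t:=G_t/(1+\langle G_t,X\rangle)$. The denominator is at least $1/2$ and $\|G_t\|_2\le\|G_t\|_1\le1$, so $\|\xi_t\|_2\le2$. Given the history $h$ before round $t$, Lemma 2 yields

$$
\mathbb E_X[\xi_t\mid h]=\sum_yp_X(y\mid h)\,\frac{G_{h,y}}{1+\langle G_{h,y},X\rangle}=\sum_yp_0(y\mid h)\,G_{h,y}=0.
$$

For $s<t$, the matrix $\xi_s$ is a function of $h$, so $\mathbb E_X\langle\xi_s,\xi_t\rangle=0$. Therefore

$$
\mathbb E_X\|S_Z(X)\|_2^2=\sum_{t=1}^T\mathbb E_X\|\xi_t\|_2^2\le4T.\qquad\blacksquare
$$

## Appendix D: Proof of the integration-by-parts inequality

*Proof of Lemma 4.* Let $H_1,\dots,H_{r^2}$ be the orthonormal Hermitian matrices

$$
|j\rangle\langle j|\quad(1\le j\le r),\qquad \frac{|j\rangle\langle k|+|k\rangle\langle j|}{\sqrt2},\quad \frac{i|j\rangle\langle k|-i|k\rangle\langle j|}{\sqrt2}\quad(j<k).
$$

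Their squares sum to

$$
\sum_aH_a^2=I+\sum_{j<k}\big(|j\rangle\langle j|+|k\rangle\langle k|\big)=rI.
$$

By invariance of Haar measure, the integral of $\langle W,iH_aU\rangle f(U)$ is unchanged when $U$ is replaced by $e^{isH_a}U$, for any real $s$. The integrand is smooth and the group is compact, so we may differentiate under the integral at $s=0$. This gives

$$
\int\langle W,H_a^2U\rangle\,f(U)\,dU=\int\langle W,iH_aU\rangle\,\langle\nabla f(U),iH_aU\rangle\,dU.
$$

Now sum over $a$. For each unitary $U$, the matrices $iH_aU$ are orthonormal. The Cauchy–Schwarz and Bessel inequalities therefore give

$$
r\int\langle W,U\rangle\,f(U)\,dU\le\|W\|_2\int\|\nabla f(U)\|_2\,dU.
$$

The claim follows from $\|W\|_2\le\sqrt r$. ∎

## Appendix E: General outcome spaces

Every standard Borel space is isomorphic to a Borel subset of $\mathbb R$, so we may take all outcomes to be real. Equation (2) then defines $p_\Phi(E\mid h)$ for Borel sets $E$. As usual, this probability is required to be measurable in $h$, so that the transcript has a law. We only need a version of Lemma 2 in which $G_{h,y}$ is jointly measurable.

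Applying the argument of Appendix B to events gives

$$
p_X(E\mid h)=p_0(E\mid h)+\langle N(E\mid h),X\rangle,\qquad \|N(E\mid h)\|_1\le p_0(E\mid h),\qquad N(\mathbb R\mid h)=0.
$$

The real coordinates of $N$ are the differences $p_X-p_0$ for the contractions $X=|j\rangle\langle k|$ and $X=i|j\rangle\langle k|$. Thus $N(E\mid h)$ is countably additive in $E$ and measurable in $h$. By the norm bound, $N(\cdot\mid h)$ has a Radon–Nikodym derivative with respect to $p_0(\cdot\mid h)$.

Let $I_n(y)$ be the half-open dyadic interval of length $2^{-n}$ containing $y$. Define

$$
G_{h,y}:=\lim_{n\to\infty}\frac{N(I_n(y)\mid h)}{p_0(I_n(y)\mid h)},
$$

where $0/0:=0$, and set $G_{h,y}:=0$ where the limit does not exist. This function is jointly measurable, and $\|G_{h,y}\|_1\le1$ everywhere.

For fixed $h$, the $n$th ratio is the conditional expectation of the Radon–Nikodym derivative given the $n$th dyadic partition. Lévy's upward theorem [19, Sec. 14.2] states that $\mathbb E[g\mid\mathcal F_n]\to g$ almost surely whenever the $\sigma$-algebras $\mathcal F_n$ increase and $g$ is integrable and measurable with respect to the $\sigma$-algebra they generate. The dyadic partitions generate the Borel sets, so $G_{h,\cdot}$ is a version of the derivative. Hence, for all contractions $X$,

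$$
p_X(dy\mid h)=\big(1+\langle G_{h,y},X\rangle\big)\,p_0(dy\mid h),\qquad \int G_{h,y}\,p_0(dy\mid h)=0.
$$

This is Lemma 2 for general outcomes. Composing these kernels over the $T$ rounds gives the density in Eq. (5). The sums over $y$ in Appendix C become integrals, and the rest of the proof of Theorem 1 is unchanged.
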